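# An all-or-nothing law for formulations of random disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a union of $p$ compact convex sets in $\mathbb R^n$ has a classical formulation with about $pn$ variables. We study how much of its strength can be kept when a fixed fraction of the variables is given up. For almost every union of $p\ge2$ simplices with vertices in $\{-1,1\}^n$, the answer is almost none. Every such formulation with polynomially many linear, conic quadratic or other constraints of bounded barrier parameter is as weak as the bounds $-1\le x\le 1$, for almost every linear objective and up to factors logarithmic in $pn$. If a quarter of the variables is given up and matrix inequalities of order $r\le n$ are allowed, the best relative gap is $\sqrt{n/r}$, up to such factors. For the same instances we derive lower bounds for smooth exact formulations, and for branch-and-cut with a subexponential family of relaxations fixed before the objective.

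## 1. Introduction

Balas [1], for polyhedra, and Ceria and Soares [3], for sets given by convex constraints, describe the convex hull of a union by giving each set its own copy of the variables. For $p$ compact sets in $\mathbb R^n$ the description is exact and has $m-1$ free variables, where $m=p(n+1)$.

This number is the main obstacle to using it. Ceria and Soares [3, Sect. 5] propose to circumvent it by solving a sequence of smaller problems. Later work has sought formulations with fewer copies, or none, that keep all or part of the strength; see [10,12,16,20] and references therein. Such formulations exist for several structured families. One might hope for a gradual trade-off in general, in which half of the variables would still give the convex hull within a constant factor.

We show that, for the usual types of constraint, no such trade-off exists. Let the sets be simplices with random vertices in $\{-1,1\}^n$. Consider any convex relaxation of their union with at most $(1-\varepsilon)m$ variables and $M$ constraints of order at most $r$. This notion, defined in Sect. 2, covers:

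- linear and conic quadratic inequalities of any dimension, with $r=1$;
- matrix inequalities of order $r$;
- arbitrary convex constraints on $r$ linear forms.

With overwhelming probability, every such relaxation has relative gap at least

$$\frac{c\,\varepsilon^{5/2}}{\log m}\sqrt{\frac{n}{r+\log (nM)}} \tag{1}$$

for all but a fraction $O(1/(\varepsilon^2n))$ of the linear objectives. The convex hull has gap $1$, and the cube $[-1,1]^n$ has gap $O(\sqrt n)$. Thus, when $r$ is bounded and $p$ and $M$ are polynomial in $n$, keeping 99% of the variables is no better than using no additional variable, up to logarithmic factors.

The closest earlier work is by Conforti, Di Summa and Faenza [4]. They exhibit two polytopes for which every linear formulation of polynomial size needs $\Omega(n)$ additional variables. They also prove a bound of $\Omega(n/\log n)$ for approximation within a constant factor. Their method counts facets, so it cannot give more than $O(n\log p)$ for $p$ simplices. The bound (1) gives the asymptotically exact number $pn$, allows nonlinear constraints, and holds for approximation factors close to $\sqrt n$.

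Without additional variables, related phenomena are known for polytopes with few vertices or facets [2] and for sparse cuts on random 0/1 polytopes [5]. Counting all formulations, as in [17], does not apply here, because a formulation may have many more coefficients than the instance.

Our proof discretizes only a subspace attached to the formulation. The use of a union bound against a random matrix goes back to Valiant [19] and Gluskin [7]. The discretization uses the maximal volume principle [8], with an error factor like the one in [9].

In Sect. 2 we define formulations and their gap, and give upper bounds. In Sect. 3 we construct a test matrix for every subspace of large codimension. In Sect. 4 we use it to produce feasible points and prove the two main theorems. Sect. 5 contains applications. The standard inequalities (A1)–(A6) are collected in the appendix.

Objectives $\alpha$ are row vectors, and $h_S(\alpha)\equiv\sup_{x\in S}\alpha x$. The *measure* of a set of objectives is its standard Gaussian measure. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The unit vectors are $e^j$, and $\mathbf 1$ is the vector of ones. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change.

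## 2. Higher-dimensional relaxations

Throughout, $p\ge2$, $m=p(n+1)$ and $0<\varepsilon\le1$. Let $V$ be a uniformly random $n\times m$ matrix of signs, with columns $v^1,\dots,v^m$ and mean column $\bar v$. Let $K^i$ be the convex hull of the $i$th block of $n+1$ columns, and put

$$K\equiv\bigcup_{i=1}^pK^i,\qquad P\equiv\operatorname{conv}(K)=\{V\mu:\ \mu\ge0,\ \mathbf 1^T\mu=1\}. \tag{2}$$

Each $K^i$ is a simplex except with probability exponentially small in $n$ [11]. When all are simplices, (2) is the formulation of [1,3] after an invertible linear change of variables.

**Definition 1.** *A formulation of $K$ with $N$ variables and $M\ge1$ constraints consists of a set*
$$Y=\{y\in\mathbb R^N:\ A_t(y)\in D_t,\ t=1,\dots,M\}$$
*and an affine map $\pi$ such that $Q\equiv\pi(Y)$ contains $K$. Here each $A_t$ is affine and each $D_t$ is closed and convex. The formulation is exact if $Q=P$.*

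The data may depend on $V$ in any way. Linear equations may be eliminated before the variables are counted. The continuous relaxation of a mixed-integer convex model of $K$ is a formulation in this sense.

Some restriction on the constraints is needed, since otherwise we could take $D_1=P$.

**Definition 2.** *Let $r\ge1$. A constraint $A(y)\in D$ has order at most $r$ if one of the following holds:*

1. *$D\subseteq\mathbb R^k$ with $k\le r$;*
2. *$D$ is the cone of positive semidefinite $k\times k$ matrices with $k\le r$;*
3. *$D$ has nonempty interior, contains no line, and has a self-concordant barrier with parameter $\nu\le2\sqrt r$.*

Second-order cones of every dimension have $\nu=2$, and hence order one.

We measure a bound against the range $\rho(\alpha)\equiv h_P(\alpha)+h_P(-\alpha)$ of the objective over $P$:

$$\operatorname{gap}(\alpha)\equiv\frac{h_Q(\alpha)+h_P(-\alpha)}{\rho(\alpha)}\ \ge1,$$

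with $0/0=1$. Since $\|v^j\|=\sqrt n$, (A2) gives

$$\rho(\alpha)\le C\sqrt{n\log m}\quad\text{outside a set of measure }1/n. \tag{3}$$

We first record what can be achieved with few variables. The second construction replaces groups of points by ellipsoids, a device familiar from optimal design [6].

**Proposition 1.** *With probability at least $1-Ce^{-cm}$, both of the following hold.*

1. *The cube $[-1,1]^n$ has gap at most $C\sqrt n$ for every objective.*
2. *For every integer $2\le r\le n+1$ there is a formulation with at most $3m/4$ variables and at most $m$ constraints of order at most $r$, whose gap is at most $C\sqrt{(n/r)\log m}$ outside a set of measure $9/n$.*

*Proof.* Append the row $\mathbf 1^T$ to $V$. Multiplying the columns by independent signs gives a uniform sign matrix with the same singular values. By (A5), with the stated probability,
$$\rho(\alpha)\ge m^{-1/2}\|\alpha V-(\alpha\bar v)\mathbf 1^T\|\ge c\|\alpha\|\quad\text{for all }\alpha.$$
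For the cube, the numerator of the gap is at most $2\sqrt n\|\alpha\|$. This proves the first statement.

For the second, partition the vertices into $q=\lceil m/4\rceil$ groups $J_i$ of size at most four. Partition the coordinates into $\lceil n/(r-1)\rceil\le 4n/r$ blocks $B$ of size at most $r-1$. With $w^j=v^j-\bar v$, impose $\lambda\ge0$, $\sum_i\lambda_i=1$ and, for each block,
$$(x-\bar v)_B(x-\bar v)_B^T\preceq\sum_{i=1}^q\lambda_i\sum_{j\in J_i}w^j_B(w^j_B)^T .$$
By Schur complements this is a linear matrix inequality of order at most $r$. Every $v^j$ is feasible, and there are $n+q-1\le3m/4$ variables.

Every feasible $x$ satisfies $|\alpha_B(x-\bar v)_B|\le2\max_j|\alpha_Bw^j_B|$. By (A2), outside a set of measure $9/n$, all these maxima are at most $C\sqrt{r\log m}$ and $\|\alpha\|^2\ge n/2$. Summing over the blocks and dividing by $\rho(\alpha)$ gives the bound. ∎

## 3. Test matrices

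A formulation with few variables will give us a subspace $L\subseteq\mathbb R^m$ with

$$\dim L\le(1-\varepsilon)m+1. \tag{4}$$

We seek a matrix that is strongly correlated with $V$ but small on $L$. Since $L$ depends on $V$, we first replace it by a member of a fixed finite family.

For an integer $s\ge1$, let $\mathcal U$ be the set of vectors $w\in\mathbb R^m$ with $sw$ integral and $\|w\|_1\le1$. Each is a sum of $s$ vectors of the form $0$ or $\pm e^j/s$, so $|\mathcal U|\le(2m+1)^s$.

Let $\mathcal E$ be the set of orthogonal projectors of rank at least $\varepsilon m/4$ whose null space is spanned by $\mathbf 1$ and at most $m$ members of $\mathcal U$. Then $|\mathcal E|\le|\mathcal U|^m$.

**Proposition 2.** *Let $\varepsilon m\ge8$ and let $L$ satisfy (4). There is $E\in\mathcal E$ such that every $u\in L$ with $\|u\|_1\le1$ belongs to*
$$2\operatorname{conv}\Big\{w\in\mathcal U:\ \|Ew\|\le\frac{2}{\varepsilon\sqrt s}\Big\}.$$

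*Proof.* For such a $u$, round each coordinate towards zero to a multiple of $1/s$, obtaining $\tilde u\in\mathcal U$. The remainder $u-\tilde u$ lies in the polytope $\{x:\|x\|_\infty\le1/s,\ \|x\|_1\le1\}$. The vertices of this polytope have entries in $\{0,\pm1/s\}$. They therefore belong to $\mathcal U$ and have Euclidean norm at most $1/\sqrt s$.

It remains to find $E$ with $\|E\tilde u\|\le2/(\varepsilon\sqrt s)$ for all the roundings $\tilde u$. Put $l=\dim L$ and $q=l+\lceil\varepsilon m/2\rceil$. Then
$$m-q\ge\varepsilon m/2-2\ge\varepsilon m/4.$$

If the roundings span a space of dimension less than $q$, let $F$ be that space. Otherwise, choose roundings $w^1,\dots,w^{q-1}$ that span a parallelepiped of maximal volume, and let $F$ be their span.

Suppose that a rounding $w^q$ is at distance $\delta>0$ from $F$. Let $W=[w^1,\dots,w^q]$, with singular values $\sigma_1\ge\dots\ge\sigma_q>0$. By maximality, each column of $W$ is at distance at least $\delta$ from the span of the others. The diagonal entries of $(W^TW)^{-1}$ are the inverse squares of these distances. Hence
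$$\sum_i\sigma_i^{-2}\le q/\delta^2.$$

Each column is also within $1/\sqrt s$ of $L$. So $W$ is within Frobenius distance $\sqrt{q/s}$ of a matrix of rank at most $l$, which gives $\sum_{i>l}\sigma_i^2\le q/s$. By the Cauchy–Schwarz inequality,
$$(q-l)^2\le\frac qs\cdot\frac q{\delta^2},\qquad\text{and so}\qquad\delta\le\frac{q}{(q-l)\sqrt s}\le\frac2{\varepsilon\sqrt s}.$$
The projector with null space $F+\mathbb R\mathbf 1$ has rank at least $m-q$ and is as required. ∎

From now on, put
$$\eta\equiv2^{12}\varepsilon^{-3/2}\sqrt{\log(2m+1)}.$$
We call a matrix $Z$ with $m$ columns a *test matrix for $L$* if

$$Z\mathbf 1=0,\qquad\|Zu\|\le\eta\|u\|_1\quad\text{for all }u\in L. \tag{5}$$

For comparison, $V$ itself satisfies the inequality in (5) on all of $\mathbb R^m$ with $\sqrt n$ in place of $\eta$. The ratio of these two constants is the source of the gap.

**Proposition 3.** *Let $\varepsilon m\ge320$, and fix a $d\times n$ matrix $U$ with orthonormal rows. With probability at least $1-4\exp(-2^{-13}\varepsilon dm)$, for every $L$ satisfying (4) there are an integer $k\in[\varepsilon m/4,m]$ and a $d\times m$ test matrix $Z$ for $L$ with*

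$$\langle Z,UV\rangle\ge\frac{dk}4,\qquad\|Z\|_F\le2\sqrt{dk},\qquad\|Z\|\le6\sqrt{d+k}. \tag{6}$$

*Proof.* Let $s=\lfloor2^{-13}\varepsilon d/\log(2m+1)\rfloor$. If $s\ge1$, take $\mathcal U$ and $\mathcal E$ as above. If $s=0$, take $\mathcal U=\{0,\pm e^1,\dots,\pm e^m\}$ and let $\mathcal E$ contain only the projector onto $\mathbf 1^\perp$. In both cases $|\mathcal E|\le\exp(2^{-13}\varepsilon dm)$.

Fix $E\in\mathcal E$, of rank $k\ge80$. Let $\mathcal Z_E$ be the set of matrices $Z=ZE$ that satisfy the two norm bounds in (6) and

$$\|Zw\|\le3\sqrt{d+\log|\mathcal U|}\ \|Ew\|\quad\text{for all }w\in\mathcal U. \tag{7}$$

This compact set does not depend on $V$. The function
$$\varphi_E(V)\equiv\max_{Z\in\mathcal Z_E}\langle Z,UV\rangle$$
is convex and $2\sqrt{dk}$-Lipschitz in the Frobenius norm.

To bound its median, consider $Z=UVE$, for which $\langle Z,UV\rangle=\|Z\|_F^2$.

- The quantity $\|Z\|_F^2$ is the quadratic form, in the entries of $V$, of a projector of rank $dk$. By (A2) and Chebyshev's inequality, it lies in $[dk/2,3dk/2]$ except with probability $8/(dk)\le0.1$.
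- By (A4) with $t=\log|\mathcal U|$, condition (7) fails with probability at most $0.15$.
- By (A4) with $t=k$, applied to a $\frac12$-net of the unit sphere in the range of $E$, the operator norm bound fails with probability at most $0.15$.

So every median of $\varphi_E$ is at least $dk/2$. Talagrand's inequality (A3) now gives
$$\Pr\{\varphi_E(V)<dk/4\}\le4\exp(-dk/1024)\le4\exp(-2^{-12}\varepsilon dm).$$
By a union bound, with the stated probability, $\varphi_E(V)\ge d\operatorname{rank}(E)/4$ for all $E\in\mathcal E$.

Now let $L$ be given. If $s\ge1$, take $E$ from Proposition 2 and let $Z$ attain $\varphi_E(V)$. We have $\log|\mathcal U|\le d$ and $s\ge2^{-14}\varepsilon d/\log(2m+1)$. Hence (7) gives, for $u\in L$,
$$\|Zu\|\le\frac{12\sqrt{2d}}{\varepsilon\sqrt s}\|u\|_1\le\eta\|u\|_1.$$

If $s=0$, let $Z$ attain $\varphi_E(V)$ for the only $E$. Then $d<2^{13}\varepsilon^{-1}\log(2m+1)$, so (7) gives $\|Ze^j\|\le\eta$ for every $j$, which again implies the inequality in (5). In both cases $Z\mathbf 1=ZE\mathbf 1=0$. ∎

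## 4. Lower bounds

Given a formulation, choose $y^j\in Y$ with $\pi(y^j)=v^j$, and put

$$L\equiv\big\{(\ell(y^1),\dots,\ell(y^m))^T:\ \ell\text{ affine on }\mathbb R^N\big\}. \tag{8}$$

This subspace contains $\mathbf 1$ and the rows of $V$. It satisfies (4) when $N\le(1-\varepsilon)m$.

The next result shows that a test matrix yields long feasible steps from the mean of the $y^j$.

**Proposition 4.** *Consider a formulation with $M$ constraints of order at most $r$, and let $Z$ be an $n\times m$ test matrix for (8). Let $0<\delta\le1$ and $R=9\sqrt r+\sqrt{2\log(M/\delta)}$. If $g\in\mathbb R^n$ is standard Gaussian, then with probability at least $1-\delta$,*
$$\bar v+\frac{VZ^Tg}{\eta mR}\in Q .$$

*Proof.* Put $\zeta=Z^Tg/(\eta m)$. By (5), $\sum_j\zeta_j=0$, and for every affine $\ell$,

$$\operatorname{Var}\Big(\sum_j\zeta_j\ell(y^j)\Big)\le\Big(\frac1m\sum_j|\ell(y^j)|\Big)^2. \tag{9}$$

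The point in the statement is the image of the affine combination $\sum_j(1/m+\zeta_j/R)y^j$. It suffices to show that this combination violates a given constraint $A(y)\in D$ with probability at most $\delta/M$.

Let $a^j=A(y^j)\in D$, let $\bar a$ be their mean, and put $z=\sum_j\zeta_ja^j$. Let $\mathcal L$ be the set of affine functions that are nonnegative on $D$ and equal to $1$ at $\bar a$. Define
$$\gamma\equiv\sup_{\ell\in\mathcal L}\Big(-\sum_j\zeta_j\ell(a^j)\Big).$$
By strict separation, $D=\{a:\ell(a)\ge0\text{ for all }\ell\in\mathcal L\}$. Hence, for $t>0$, we have $\bar a+z/t\in D$ if and only if $\gamma\le t$.

By (9), each term in the supremum is a linear function of $g$ with variance at most one. So $\gamma$ is 1-Lipschitz in $g$. By (A2), it is enough to prove $\mathbb E\gamma\le9\sqrt r$. We follow the three cases of Definition 2.

*Case 1.* For a row vector $\xi$, put $|\xi|=m^{-1}\sum_j|\xi(a^j-\bar a)|$. By (9), $\xi z$ has standard deviation at most $|\xi|$. The linear part of each $\ell\in\mathcal L$ has $|\xi|\le2$. Factor out the kernel of this seminorm and take a $\frac12$-net of its unit ball. Then (A1) and (A2) give
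$$\mathbb E\gamma\le4\sqrt{2\log(2\cdot5^k)}\le9\sqrt r.$$

*Case 2.* The range of each matrix $a^j$ lies in that of $\bar a$. After restricting to this range and applying a congruence, we may assume $\bar a=I$, so that $\gamma\le\|z\|$. For a unit vector $x$, the function $a\mapsto x^Tax$ belongs to $\mathcal L$, so $x^Tzx$ has variance at most one. A $\frac14$-net gives
$$\mathbb E\gamma\le2\sqrt{2\log(2\cdot9^k)}\le5\sqrt r.$$

*Case 3.* Let $f$ be the barrier, and suppose first that $\bar a$ is interior to $D$. Choose coordinates in which $\nabla^2f(\bar a)=I$. By (A6), $\gamma\le\|z\|$.

Put $b^j=a^j-\bar a$. The two inequalities in (A6), applied with the midpoint $\bar a+b^j/2$, give
$$\nu\ \ge\ \tfrac12\nabla f(\bar a+b^j/2)\,b^j\ \ge\ \tfrac12\nabla f(\bar a)\,b^j+\tfrac12\|b^j\|-1.$$
Since $\sum_jb^j=0$, averaging gives $m^{-1}\sum_j\|b^j\|\le2\nu+2$.

Let $\xi$ be a standard Gaussian row vector independent of $g$. By (9) and Minkowski's inequality,
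$$\mathbb E\|z\|^2=\mathbb E(\xi z)^2\le\mathbb E\Big(\frac1m\sum_j|\xi b^j|\Big)^2\le\Big(\frac1m\sum_j\|b^j\|\Big)^2.$$
Thus $\mathbb E\gamma\le2\nu+2\le6\sqrt r$.

If $\bar a$ is on the boundary, dilate $D$ by a factor $1+\tau$ about an interior point. The new set contains $D$ in its interior and has a barrier with the same parameter. The corresponding $\gamma_\tau$ increases to $\gamma$ as $\tau\downarrow0$, so the bound follows by monotone convergence. ∎

We now choose the step according to the objective.

**Theorem 1.** *For the random instance (2), the following holds with probability at least $1-C\exp(-c\varepsilon nm)$. Every formulation with at most $(1-\varepsilon)m$ variables and $M$ constraints of order at most $r$ satisfies*
$$\operatorname{gap}(\alpha)\ge\frac{c\,\varepsilon^{5/2}}{\log m}\sqrt{\frac n{r+\log(nM)}}$$
*for all $\alpha$ outside a set, depending on the formulation, of measure at most $C/(\varepsilon^2n)$.*

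*Proof.* If $\varepsilon m<320$, the statement is vacuous for $C\ge320$. Otherwise, assume the conclusion of Proposition 3 for $U=I$. Given a formulation, take $k$ and $Z$ for the subspace (8).

For Gaussian $\alpha$, the form $\alpha VZ^T\alpha^T$ has mean $\langle Z,V\rangle\ge nk/4$. Its variance is at most
$$2\|V\|_F^2\|Z\|^2\le72nm(n+k).$$
By Chebyshev's inequality, it is at least $nk/8\ge\varepsilon nm/32$ outside a set of measure
$$C\,\frac{m(n+k)}{nk^2}\le\frac C{\varepsilon^2n}.$$

Apply Proposition 4 with $g=\alpha^T$ and $\delta=1/n$, and use $h_P(-\alpha)\ge-\alpha\bar v$. Outside a further set of measure $1/n$,
$$h_Q(\alpha)+h_P(-\alpha)\ge\frac{\alpha VZ^T\alpha^T}{\eta mR}\ge\frac{\varepsilon n}{32\eta R}.$$
Dividing by the bound (3) completes the proof. ∎

For fixed $\varepsilon\le1/4$ and polynomially many constraints, Proposition 1 shows that this bound is sharp up to logarithmic factors, for every $r\le n$.

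The point found in Theorem 1 depends on the formulation. It leaves open whether several small formulations could together give strong cuts. When $p$ exceeds a constant depending on $\varepsilon$, the next theorem rules this out, because the same random point serves for each of them.

**Theorem 2.** *Assume $\varepsilon p\ge C\log(2/\varepsilon)$. For the random instance (2), the following holds with probability at least $1-C\exp(-c\varepsilon m)$. For every formulation with at most $(1-\varepsilon)m$ variables and $M$ constraints of order at most $r$, and every $0<\delta\le1$, a standard Gaussian $g\in\mathbb R^n$ satisfies*
$$\Pr\{\bar v+\theta g\in Q\}\ge1-\delta\qquad\text{whenever}\quad0\le\theta\le\frac{c\,\varepsilon^{5/2}}{(\log m)^{3/2}\sqrt{r+\log(M/\delta)}}.$$

*Proof.* We first make Proposition 3 uniform in $U$. Let $\tau=\sqrt\varepsilon/288$. For each $d\le n$, take a $\tau$-net, in operator norm, of the $d\times n$ matrices with orthonormal rows. It has at most $(3/\tau)^{dn}$ members.

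By the assumption on $p$, Proposition 3 holds for all members of all these nets except with probability
$$\sum_{d\ge1}4(3/\tau)^{dn}\exp(-2^{-13}\varepsilon dm)\le C\exp(-c\varepsilon m).$$
By (A1) and (A4), we may also assume $\|V\|\le6\sqrt{n+m}\le9\sqrt m$. This fails with probability at most $e^{-m/3}$.

Fix a formulation and its subspace $L$. Given any $U$, take a net point $U'$ within $\tau$ of it, and take $k$ and $Z$ for $U'$ and $L$. Since $m\le4k/\varepsilon$,
$$|\langle Z,(U-U')V\rangle|\le2\sqrt{dk}\cdot\tau\sqrt d\cdot9\sqrt m\le dk/8.$$
Hence, for every $U$ with $d$ orthonormal rows, some test matrix for $L$ satisfies

$$\langle Z,UV\rangle\ge\varepsilon dm/32. \tag{10}$$

Let $\mathcal C$ be the set of products $VZ^T$, where $Z$ ranges over the $n\times m$ test matrices for $L$. It is convex. It is also compact, because $VZ^T$ depends only on the restriction of $Z$ to $L$, which is bounded by (5). We claim that
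$$\kappa I\in\mathcal C,\qquad\text{where }\kappa\equiv\frac{\varepsilon m}{32(1+\log n)}.$$

Let $B\ne0$ be an $n\times n$ matrix, with singular value decomposition $B=\sum_i\sigma_ix^i\xi^i$. Here the $x^i$ are orthonormal columns, the $\xi^i$ are orthonormal rows, and $\sigma_1\ge\dots\ge\sigma_n$. Choose $d$ to maximize $d\sigma_d$. Then
$$\operatorname{tr}B\le\sum_i\sigma_i\le(1+\log n)\,d\sigma_d.$$

Apply (10) to the matrix $U$ with rows $\xi^1,\dots,\xi^d$. Let $\omega^1,\dots,\omega^d$ be the rows of the resulting test matrix, and put
$$Z=\sum_{i\le d}(\sigma_d/\sigma_i)\,x^i\omega^i.$$
This is a contraction times a test matrix, so it is again a test matrix. Moreover,
$$\operatorname{tr}(BVZ^T)=\sigma_d\sum_{i\le d}\xi^iV(\omega^i)^T\ge\frac{\varepsilon m\,d\sigma_d}{32}\ge\kappa\operatorname{tr}B.$$
So no linear functional strictly separates $\kappa I$ from $\mathcal C$, which proves the claim.

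Finally, apply Proposition 4 to a test matrix with $VZ^T=\kappa I$. This gives the conclusion for $\theta=\kappa/(\eta mR)$. Smaller values follow because $Q$ is convex and contains $\bar v$. ∎

The vertices $v^j$ have norm $\sqrt n$. For fixed $\varepsilon$, bounded $r$ and polynomial $M$, Theorem 2 thus says that $Q$ extends almost that far from $\bar v$ in almost every direction.

## 5. Applications and conclusions

A concern of [3] is that perspective constraints are not differentiable. For exact formulations, Theorem 1 extends to differentiable constraints with no restriction on their order.

**Corollary 1.** *Suppose that the conclusion of Theorem 1 holds. Consider an exact formulation with at most $(1-\varepsilon)m$ variables, given by $M$ inequalities $G_t(y)\le0$. Assume that each $G_t$ is convex and differentiable on $\mathbb R^N$, and that some feasible point satisfies all the nonaffine inequalities strictly. Then*
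$$\log(3nmM)\ge c\,\varepsilon^5n/\log^2m.$$

*Proof.* Replace each inequality by its linearizations at $y^1,\dots,y^m$. This gives a linear formulation with the same variables and $mM$ constraints.

For every $\alpha$, some $y^j$ maximizes $\alpha\pi(y)$ over $Y$. The Karush–Kuhn–Tucker conditions hold at $y^j$, so it is also optimal for the linearized system. The new formulation therefore has gap $1$ for every objective.

Theorem 1 with $r=1$ gives the bound, unless $\varepsilon^2n\le C$. In that case the bound is trivial for small $c$. ∎

Next we consider replacing one large problem by many small ones. We model branch-and-cut by a *repertoire of size $H$*, which consists of:

- at most $H$ possible nodes $I\subseteq\{1,\dots,p\}$;
- at most $H$ formulations of unions of some of the $K^i$, each with at most $N$ variables and at most $H$ constraints of order at most $r$.

The repertoire may depend on the instance but not on the objective.

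At node $I$ we may use the intersection $Q_I$ of all the relaxations in the repertoire that contain $\bigcup_{i\in I}K^i$. This includes every cut valid for any of them. An *optimality proof* for $\alpha$ is a cover of $\{1,\dots,p\}$ by nodes with $h_{Q_I}(\alpha)\le h_P(\alpha)$. The cover may depend on $\alpha$.

**Corollary 2.** *For the random instance (2), the following holds with probability at least $1-Ce^{-cn}$. Consider any repertoire with $N\ge n$ and*
$$r+\log(nH)\le cn/\log^4m.$$
*For all objectives outside a set of measure $10/n$, every optimality proof has at least $cpn/N$ nodes.*

*Proof.* Let $p_0\ge2$ be a constant such that Theorem 2 applies with $\varepsilon=1/2$ to any $p_0$ or more of the sets. The hypothesis forces $\log p$ to be at most a small multiple of $n$. So the theorem holds simultaneously for all $I$ with $|I|\ge p_0$, except with probability
$$\sum_{k\ge p_0}Cp^ke^{-ckn}\le Ce^{-cn}.$$

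Call a node *large* if $|I|\ge p_0N/n$. Such a node has at least $2N$ vertices; let $\bar v_I$ be their mean. Apply Theorem 2 with $\delta=1/(nH^2)$ to each large node and each formulation valid for it. Outside a set of measure $1/n$, all large nodes satisfy
$$\bar v_I+\theta\alpha^T\in Q_I,\qquad\text{where }\theta=\frac{c}{(\log m)^{3/2}\sqrt{r+\log(nH)}}.$$

By (3) and (A2), outside a further set of measure $9/n$,
$$h_{Q_I}(\alpha)-h_P(\alpha)\ge\theta\|\alpha\|^2-\rho(\alpha)\ge\theta n/2-C\sqrt{n\log m}.$$
The last expression is positive if the constant in the hypothesis is small enough. Thus a proof uses no large node, and needs at least $pn/(p_0N)$ nodes. ∎

In this model, the number of nodes times $N$ is therefore at least a constant multiple of the number of variables in the full disjunctive formulation.

These results concern random instances. They do not exclude smaller strong formulations of structured disjunctions. They show that such formulations must exploit structure that almost all of our instances lack, or else use very many constraints or constraints of large order. Proposition 1 shows that matrix inequalities of order about $n$ do escape the bound.

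Three questions remain open. We do not know the best dependence on $\varepsilon$ as $\varepsilon\to0$. We do not know whether the third case of Definition 2 can be widened to $\nu\le r$. Finally, we have no explicit family of instances that satisfies Theorem 1.

## Appendix. Concentration and barrier inequalities

**(A1) Nets.** A subset of the unit ball of a $k$-dimensional normed space contains a $\tau$-net with at most $(1+2/\tau)^k$ points. The norm of a linear map is at most twice its maximum on a $\frac12$-net of the unit ball or sphere. The norm of a symmetric matrix $B$ is at most twice the maximum of $|x^TBx|$ on a $\frac14$-net of the Euclidean sphere.

**(A2) Gaussian estimates** (see [13]). Let $g\in\mathbb R^n$ be standard Gaussian.

- If $\varphi$ is 1-Lipschitz, then $\Pr\{\varphi(g)>\mathbb E\varphi(g)+t\}\le e^{-t^2/2}$.
- If $X_1,\dots,X_k$ are centered Gaussians of variance at most one, then $\max_i|X_i|$ has mean at most $\sqrt{2\log(2k)}$. It exceeds $\sqrt{2\log(2k/\delta)}$ with probability at most $\delta$.
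- The form $g^TBg$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. The same holds for a uniform vector of signs. In particular, $\Pr\{\|g\|^2<n/2\}\le8/n$.

**(A3) Talagrand's inequality** [18,13]. Let $\varphi$ be a convex $\beta$-Lipschitz function of a uniform vector of signs. Then $\varphi$ differs from a median by at least $t$ with probability at most $4\exp(-t^2/(16\beta^2))$.

**(A4) A tail bound.** Let $U$ have $d$ orthonormal rows, and let $\|x\|=1$ and $t\ge0$. Then
$$\Pr\{\|UVx\|>3\sqrt{d+t}\}\le0.15\,e^{-2t}.$$
To see this, let $g\in\mathbb R^d$ be an independent standard Gaussian. Since $\cosh a\le e^{a^2/2}$,
$$\mathbb Ee^{\|UVx\|^2/4}=\mathbb Ee^{g^TUVx/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$
Markov's inequality gives the bound.

**(A5) Smallest singular value** [14]. If $m\ge2k$, a uniform $k\times m$ matrix of signs has smallest singular value at least $c\sqrt m$ with probability at least $1-Ce^{-cm}$.

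**(A6) Barriers** [15, Chap. 4]. Let $f$ be a self-concordant barrier for $D$ with parameter $\nu$. Let $a$ be interior to $D$, and put $\|b\|_a^2=b^T\nabla^2f(a)b$. Then:

- $a+b\in D$ whenever $\|b\|_a\le1$;
- $\nabla f(a)\,b\le\nu$ whenever $a+b\in D$;
- if $a+b$ is interior to $D$, then
$$(\nabla f(a+b)-\nabla f(a))\,b\ge\frac{\|b\|_a^2}{1+\|b\|_a}\ge\|b\|_a-1.$$

## References

1. Balas, E. (1985): Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. SIAM J. Algebraic Discrete Methods **6**, 466–486
2. Bárány, I., Füredi, Z. (1988): Approximation of the sphere by polytopes having few vertices. Proc. Amer. Math. Soc. **102**, 651–659
3. Ceria, S., Soares, J. (1999): Convex programming for disjunctive convex optimization. Math. Program. **86**, 595–614
4. Conforti, M., Di Summa, M., Faenza, Y. (2020): Balas formulation for the union of polytopes is optimal. Math. Program. **180**, 311–326
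5. Dey, S.S., Molinaro, M., Wang, Q. (2015): Approximating polyhedra with sparse inequalities. Math. Program. **154**, 329–352
6. Elfving, G. (1952): Optimum allocation in linear regression theory. Ann. Math. Statist. **23**, 255–262
7. Gluskin, E.D. (1981): Diameter of the Minkowski compactum is approximately equal to $n$. Funct. Anal. Appl. **15**, 57–58
8. Goreinov, S.A., Tyrtyshnikov, E.E. (2001): The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. **280**, 47–51
9. Guruswami, V., Sinop, A.K. (2012): Optimal column-based low-rank matrix reconstruction. In: Proc. SODA 2012, pp. 1207–1214
10. Hijazi, H., Bonami, P., Cornuéjols, G., Ouorou, A. (2012): Mixed-integer nonlinear programs featuring "on/off" constraints. Comput. Optim. Appl. **52**, 537–558
11. Kahn, J., Komlós, J., Szemerédi, E. (1995): On the probability that a random $\pm1$-matrix is singular. J. Amer. Math. Soc. **8**, 223–240
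12. Kronqvist, J., Misener, R., Tsay, C. (2022): P-split formulations: a class of intermediate formulations between big-M and convex hull for disjunctive constraints. arXiv:2202.05198
13. Ledoux, M. (2001): The Concentration of Measure Phenomenon. American Mathematical Society, Providence
14. Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. (2005): Smallest singular value of random matrices and geometry of random polytopes. Adv. Math. **195**, 491–523
15. Nesterov, Yu. (2004): Introductory Lectures on Convex Optimization. Kluwer, Boston
16. Qu, Y., Lee, J. (2026): On disjunction convex hulls for generalized cross polytopes. arXiv:2607.03460
17. Rothvoß, T. (2013): Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268
18. Talagrand, M. (1995): Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS **81**, 73–205
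19. Valiant, L.G. (1977): Graph-theoretic arguments in low-level complexity. In: Lect. Notes Comput. Sci. **53**, pp. 162–176
20. Vielma, J.P. (2018): Embedding formulations and complexity for unions of polyhedra. Management Sci. **64**, 4721–4734
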